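# Minimax Regret of Infinite Horizon Average-Reward Markov Decision Processes under Arbitrary Quantum Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which kinds of quantum feedback reduce regret in an unknown Markov Decision Process (MDP), and by how much. At each step of a single trajectory, the agent may make one call to a quantum channel attached to the current state-action pair. The relation between this channel and the transition law is arbitrary, so the model covers quantum samples, oracles with or without inverses, and oracles with unknown noise. For every finite-dimensional mechanism of this kind, we give a formula for the minimax regret that is tight in the horizon $T$ and the number of actions, up to logarithmic factors. For regular mechanisms, the regret is either $\mathcal O(\log^2T)$ or $\tilde\Theta(\sqrt T)$. The proof rests on a result of independent interest: distinguishing any two channels $\mathcal N,\mathcal M$ takes $\Theta\big(1/(\|\mathcal N+i\mathcal M\|_\diamond-\sqrt2)\big)$ calls, with universal constants.

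## 1. Introduction

A classical Reinforcement Learning (RL) agent in an unknown average-reward MDP suffers regret of order $\sqrt T$ (Jaksch et al., 2010). Ganguly, Xu and Aggarwal (2025) proposed supplementing each classical transition with a quantum signal, and stated a regret bound that is polylogarithmic in $T$.

Their model raises the question of what that signal must be. They describe it as one copy of the state $\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle$ per visit. Their mean estimator, however, applies the preparing unitary and its inverse. A physical device may offer something else again: it may lack an inverse, measure its output, or have noise that depends on the unknown transition law. We therefore ask for the optimal regret as a function of the feedback mechanism itself.

There are two obstacles. First, the Hellinger distance tells us how many samples distinguish two distributions, but we know of no earlier quantity that does this for general channels. Second, the agent faces a continuum of hypotheses. An experiment tuned to one pair of them consumes its calls and may say little about another pair.

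The contributions of this work are as follows.

1. We show that the number of calls needed to distinguish two channels is determined by a single diamond norm, up to universal constants (Theorem 1). A parallel experiment attains this number, so adaptivity saves at most a constant factor.

2. We give an estimator that learns any channel at this resolution. After $\tilde{\mathcal O}(m^3n)$ calls, where $m$ is the dimension of the family, no $n$-call experiment can reliably tell its output from the truth (Theorem 2).

3. We prove that the minimax regret with $A$ actions is $\tilde\Theta(A\,\Lambda(T/A))$ for an explicit function $\Lambda$ of the mechanism (Theorem 3). No smoothness or convexity is assumed. The hidden factor is polynomial in $m$, the number of states and the bias span.

4. We classify the resulting rates (Theorem 4 and Corollary 1). In particular, copies of the next-state superposition leave the regret at $\sqrt T$. By contrast, an oracle with a quantum input and a fully measured output gives polylogarithmic regret.

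To our knowledge, this is the first characterization of regret that applies to arbitrary feedback channels.

## 2. Related Work and Preliminaries

**Infinite Horizon Reinforcement Learning:** Our planning step is the span-constrained optimism of Bartlett and Tewari (2009), and its analysis follows Jaksch et al. (2010). Expressing a minimax rate through the hardest pair of hypotheses follows Le Cam's method, as developed by Donoho and Liu (1991).

**Channel Discrimination and Estimation:** The cost of discrimination is understood for states (Cheng et al., 2024), unitaries (Acín, 2001) and von Neumann measurements (Puchała et al., 2021). For general channels, lower bounds from Stinespring dilations appear in Yuan and Fung (2017) and Huang et al. (2025). Our Lemma 3 is an argument of that type. The new step is to produce the dilations and a matching experiment from the same norm.

In local estimation of one parameter, error $1/n$ is attainable exactly when the generator lies outside the Kraus span (Zhou et al., 2018; Zhou and Jiang, 2021). Zhou and Jiang reduce a channel to dephasing of one logical qubit, and we use that idea for channels at finite distance. Our estimator also uses multiscale refinement (Kimmel et al., 2015; Haah et al., 2023) and barycentric spanners (Awerbuch and Kleinberg, 2004).

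All spaces below are finite-dimensional. A channel is a completely positive, trace-preserving map.

**Definition 1 (Probe).** Let $\Phi$ be a linear map from $d\times d$ to $d'\times d'$ matrices. A probe $\xi=(\psi,\phi,Z)$ consists of unit vectors $\psi,\phi\in\mathbb C^d\otimes\mathbb C^d$ and a unitary $Z$ on $\mathbb C^{d'}\otimes\mathbb C^d$. Its value is
$$\xi(\Phi)=\operatorname{tr}\big[Z\,(\Phi\otimes\mathrm{id})(|\psi\rangle\langle\phi|)\big].$$

Probes form a compact set of linear functionals, closed under multiplication by phases.

**Lemma 1 (Kitaev et al., 2002, Theorem 11.1; Paulsen, 2002, Theorem 8.4; Watrous, 2018, Section 3.3).** *The diamond norm of any linear map satisfies*
$$\|\Phi\|_\diamond=\max_\xi|\xi(\Phi)|=\min\big\{\|B\|\,\|B'\|:\ \Phi(X)=\operatorname{tr}_E(BXB'^*)\text{ for all }X\big\},$$
*where $E$ is an auxiliary space. Every channel has diamond norm $1$.*

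We introduce the following quantity.

**Definition 2 (Separation).** For two channels with the same input and output spaces, let
$$\eta(\mathcal N,\mathcal M)=\Big\|\tfrac{1+i}2\,\mathcal N+\tfrac{1-i}2\,\mathcal M\Big\|_\diamond-1. \tag{1}$$

Replacing $\Phi$ by $X\mapsto\Phi(X^*)^*$ preserves the diamond norm. Hence $\eta$ is symmetric and equals $\|\mathcal N+i\mathcal M\|_\diamond/\sqrt2-1$. It lies in $[0,\sqrt2-1]$.

A probability vector is a channel with a one-dimensional input. In that case $\eta(p,q)=\sum_s\sqrt{(p_s^2+q_s^2)/2}-1$. Subtracting $(p_s+q_s)/2$ from each term and rationalizing gives the last two inequalities in
$$\frac25\,\mathrm{TV}(p,q)^2\le\frac15\sum_s\frac{(p_s-q_s)^2}{p_s+q_s}\le\eta(p,q)\le\frac14\sum_s\frac{(p_s-q_s)^2}{p_s+q_s}. \tag{2}$$
The first is Cauchy–Schwarz, with $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Quantum Reinforcement Learning:** Polylogarithmic regret with an oracle and its inverse is known for bandits (Wan et al., 2023) and episodic MDPs (Zhong et al., 2024). Liu et al. (2026) show that a factor $\log T$ is necessary for such bandits. Ambainis et al. (2025) point out ambiguities in earlier interaction models and instead allow regret-free simulator phases. Negative results for particular noisy models appear in Buchholz et al. (2023) and, for quantum control, in arXiv:2612.36079. Each of these works treats specific forms of access.

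## 3. Problem Formulation

The MDP has $S$ states, $A\ge2$ actions and a known reward function $r(s,a)\in[0,1]$.

**Quantum feedback:** A *mechanism* is any known set $\mathfrak F$ of pairs $x=(p,\mathcal N)$. Here $p$ is a distribution on the states, and $\mathcal N$ is a channel between two fixed spaces. Many channels may be paired with the same $p$, which models unknown noise or an unknown completion of a unitary. Let $m\ge1$ be the real affine dimension of $\mathfrak F$, so that $m\le S+(dd')^2$.

Each state-action pair has an unknown member $x_{s,a}=(p_{s,a},\mathcal N_{s,a})\in\mathfrak F$. At time $t$, the agent sees $s_t$, chooses a classical action $a_t$, and applies $\mathcal N_{s_t,a_t}$ once to a register of its choice. Independently, the environment draws $s_{t+1}\sim p_{s_t,a_t}$. The agent may keep quantum memory and process it freely. There are no resets.

**RL regret formulation:** We make one assumption on the dynamics.

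**Assumption 1 (Bounded bias span).** For a known $H\ge1$, the equation
$$g+h(s)=\max_a\{r(s,a)+p_{s,a}\cdot h\} \tag{3}$$
has a solution $(g,h)$ with $\max h-\min h\le H$.

The scalar $g$ is then the optimal average reward. The assumption holds whenever the diameter is at most $H$, and so it covers the hitting-time assumption of Ganguly et al. (2025). The minimax regret is
$$\mathcal R^*(T)=\inf_{\text{agents}}\ \sup_{\text{MDPs}}\ \Big(Tg-\mathbb E\sum_{t=0}^{T-1}r(s_t,a_t)\Big).$$
The supremum is over rewards, initial states and assignments $x_{s,a}\in\mathfrak F$ satisfying Assumption 1.

**The two-point modulus:** For $x=(p,\mathcal N)$ and $y=(q,\mathcal M)$, put $\eta(x,y)=\max\{\eta(p,q),\eta(\mathcal N,\mathcal M)\}$. For real $n>0$, define
$$\Lambda(n)=\sup_{x,y\in\mathfrak F}\ \mathrm{TV}(p,q)\,\min\Big\{n,\frac1{\eta(x,y)}\Big\}. \tag{4}$$
This is the cost per step of confusing $x$ with $y$, multiplied by the duration of the confusion. The function $\Lambda$ is nondecreasing, and $\Lambda(n)/n$ is nonincreasing. By (2), $\Lambda(n)\le2\sqrt n$.

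## 4. Algorithmic Framework

The agent runs one estimator for each state-action pair and plans optimistically. A *probe of $x=(p,\mathcal N)$* means a probe of either component, so $|\xi(x)|\le1$. To probe $p$, the agent writes the observed next state into a register.

**Details on running a probe:** Start a control qubit in $|+\rangle$. In one round, prepare $\phi$ if the control is $0$ and $\psi$ if it is $1$, and call the channel. Then apply $Z$ if the control is $1$, and discard everything except the control. The channel call itself is not controlled.

A round multiplies the control's $|1\rangle\langle0|$ entry by $\xi(x)$. After $k$ rounds, Pauli $X$ and $Y$ measurements have means $\operatorname{Re}\xi(x)^k$ and $\operatorname{Im}\xi(x)^k$. Only the control qubit is stored between visits.

**Choosing the probes:** A probe whose value is near the unit circle can run for many rounds, so its value can be estimated precisely. Accordingly, put $b_j=2^{3-j}$, and call $y$ a *level-$j$ estimate of $x$* if
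$$|\xi(x-y)|\le\tfrac14\big(b_j+1-|\xi(x)|\big)\quad\text{for every probe }\xi. \tag{5}$$
Every member of $\mathfrak F$ is a level-$0$ estimate. Moreover, (5) gives
$$\eta(x,y)\le\max_\xi\big(|\xi(x)|+|\xi(x-y)|\big)-1\le2^{1-j}. \tag{6}$$

Let $L$ be the $m$-dimensional real span of differences of members of $\mathfrak F$. For a confidence parameter $\delta$, set
$$\kappa=\frac1{160m},\qquad n_0=\big\lceil4\kappa^{-2}\ln(4m/\delta)\big\rceil,\qquad K=2mn_0.$$

> **Algorithm 1: Refine**
>
> Choose any $\hat x_0\in\mathfrak F$. For stages $j=0,1,\dots$:
>
> 1. Put $w_\xi=b_j+1-|\xi(\hat x_j)|$. Choose probes $\xi_1,\dots,\xi_m$ that maximize the absolute determinant of the functionals $\operatorname{Re}\xi_l/w_{\xi_l}$ on $L$.
> 2. Put $w_l=w_{\xi_l}$ and $k_l=\lceil1/(4w_l)\rceil$. Estimate $\xi_l(x)^{k_l}$ by $\hat z_l$, averaging $n_0$ measurements for each of its real and imaginary parts.
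> 3. Since $k_l\le2^j$, this takes at most $K2^j$ visits. Pad the stage to exactly that length.
> 4. Let $\hat x_{j+1}$ be any $y\in\mathfrak F$ such that $|\xi_l(y-\hat x_j)|\le w_l$ and $|\xi_l(y)^{k_l}-\hat z_l|\le\kappa$ for all $l$. If there is none, keep $\hat x_j$.

> **Algorithm 2: Probe-UCRL**
>
> 1. For each $(s,a)$, run Algorithm 1 with $\delta=1/T$, advancing it at each visit to $(s,a)$. During its stage $j$, its confidence set is $\{y\in\mathfrak F:\eta(y,\hat x_j)\le2^{1-j}\}$.
> 2. Start an epoch at time $0$ and whenever an estimator completes a stage.
> 3. At the start of an epoch, consider the MDPs satisfying Assumption 1 whose members lie in the confidence sets. Choose one whose gain is within $1/T$ of the supremum. If there is none, choose any MDP in the class with reward $r$.
> 4. During the epoch, play actions attaining the maximum in (3) for the chosen MDP.

Since $\mathfrak F$ is an arbitrary set, we make no claim about computation time.

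## 5. Theoretical Results

We first relate the separation to dilations. This shows that it limits every experiment.

**Lemma 2.** *Let $\eta=\eta(\mathcal N,\mathcal M)$.*

*(a) If $V,W$ are Stinespring isometries of $\mathcal N,\mathcal M$ with a common environment, then $\eta\le2\|I-V^*W\|$.*

*(b) There are a completely positive map $\mathcal E$ and operators $V,W$ such that*
$$\mathcal N+\mathcal E=\operatorname{tr}_E(V\cdot V^*),\qquad\mathcal M+\mathcal E=\operatorname{tr}_E(W\cdot W^*),$$
$$\|V\|^2,\|W\|^2\le1+\eta,\qquad\|I-V^*W\|\le\eta.$$
*If $\eta=0$, then $\mathcal N=\mathcal M$.*

**Lemma 3.** *Consider an adaptive experiment with $n$ calls. Suppose that call $t$ applies $\mathcal N_t$ under one hypothesis and $\mathcal M_t$ under the other, with $\eta(\mathcal N_t,\mathcal M_t)\le\eta$. If $n\eta\le1/100$, the two output distributions have total variation distance at most $0.42$.*

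*Proof.* Both lemmas are proved in Appendix A.

The next lemma shows that one stage of Algorithm 1 gains one level.

**Lemma 4.** *Let $\hat x_j$ be a level-$j$ estimate of $x\in\mathfrak F$, and choose $\xi_l,w_l,k_l$ as in Algorithm 1. Then $|\xi_l(x-\hat x_j)|\le w_l$ for all $l$. Moreover, $y\in\mathfrak F$ is a level-$(j+1)$ estimate of $x$ whenever*
$$|\xi_l(y-\hat x_j)|\le w_l\quad\text{and}\quad|\xi_l(y)^{k_l}-\xi_l(x)^{k_l}|\le\frac1{80m}\qquad\text{for all }l.$$

*Proof.* See Appendix B.

**Theorem 1 (Channel discrimination).** *There are universal constants $c,C>0$ with the following properties. Let $\mathcal N\ne\mathcal M$ be channels and $\eta=\eta(\mathcal N,\mathcal M)$.*

*(a) Let $N^*$ be the least number of adaptive calls that distinguishes them with error at most $1/4$ under each hypothesis. Then*
$$\frac1{100\,\eta}\le N^*\le\frac C\eta.$$
*The upper bound is attained with all calls made in parallel.*

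*(b) Any probe with distinct values $z=\xi(\mathcal N)$ and $z'=\xi(\mathcal M)$ satisfies*
$$\eta\ge c\,\frac{|z-z'|^2}{1-|z|+|z-z'|}. \tag{7}$$

**Theorem 2 (Channel learning).** *For every mechanism, every $x\in\mathfrak F$ and every $J\ge1$, with probability at least $1-J\delta$ Algorithm 1 satisfies $\eta(x,\hat x_j)\le2^{1-j}$ for all $j\le J$. It produces $\hat x_j$ after $K(2^j-1)$ visits, where $K=\mathcal O(m^3\log(2m/\delta))$.*

*Proof.* Both theorems are proved in Appendix C.

By Lemma 3, the estimate obtained after $\tilde{\mathcal O}(m^3n)$ visits cannot be reliably distinguished from the truth with $n$ calls. We can now state the main result.

**Theorem 3 (Minimax regret).** *There is a universal constant $C$ such that, for every mechanism and all $A\ge2$, $H\ge1$ and $T\ge2$,*
$$\frac{A}{7500}\,\Lambda\Big(\frac TA\Big)\ \le\ \mathcal R^*(T)\ \le\ C\,HSA\log T\,\Big[1+m^3\log(mT)\,\Lambda\Big(\frac T{SA}\Big)\Big].$$
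*Algorithm 2 attains the upper bound.*

*Proof.* See Appendix D.

Fix $H$ and a mechanism containing two different transition laws. For $T\ge A$, the two bounds then differ by a factor $\mathcal O(\log^2T)$. In particular, polylogarithmic regret is possible if and only if $\Lambda$ grows at most polylogarithmically.

For smooth mechanisms, this condition becomes a test in linear algebra. Call $\mathfrak F=\{(p,\mathcal N_p):p\in\mathcal P\}$ *regular* if:

- $\mathcal P$ is a compact convex set of strictly positive distributions, with more than one point;
- $\mathcal N_p$ has a Stinespring isometry $V_p$ that is $C^2$ on a neighborhood of $\mathcal P$ in its affine hull;
- the Kraus span $\mathcal K_p=\{V_p^*(I\otimes Y)V_p:Y\text{ an operator on }E\}$ has constant dimension on $\mathcal P$.

For a direction $v$ parallel to $\mathcal P$, define the Hermitian generator $G_{p,v}=iV_p^*\partial_vV_p$.

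**Theorem 4 (Classification).** *Fix $A$, $H$ and a mechanism containing two different transition laws.*

*(a) Suppose that the mechanism is regular. If $G_{p,v}\notin\mathcal K_p$ for all $p\in\mathcal P$ and all $v\ne0$, then $\mathcal R^*(T)=\mathcal O(\log^2T)$. Otherwise $\mathcal R^*(T)=\tilde\Theta(\sqrt T)$.*

*(b) Suppose that the mechanism is semialgebraic. Then $\mathcal R^*(T)=\tilde\Theta(T^\alpha)$ for a rational $\alpha\in[0,1/2]$. Every such $\alpha$ occurs.*

*Proof.* See Appendix E.

**Corollary 1.** *Let $S\ge2$, $\lambda\in[0,1/2]$ and $\beta\ge1$. In rows 1–5, let $p$ range over all distributions, let $|\psi_p\rangle=\sum_s\sqrt{p_s}|s\rangle$, and let $U$ range over all unitaries on $\mathbb C^S$ with $U|0\rangle=|\psi_p\rangle$. For $n\ge1$, the modulus has the following order, with constants depending only on $S$ and $\beta$. For fixed $A$ and $H$, setting $n=T$ gives the minimax regret up to logarithmic factors.*

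| | Feedback per visit | $\Lambda(n)$ |
|---|---|---|
| 1 | One copy of $\psi_p$ | $\sqrt n$ |
| 2 | One call to $U$, with no inverse | $1$ |
| 3 | $U$, followed by measurement in the state basis | $1$ |
| 4 | $U$, followed by depolarizing noise of rate $\lambda$ | $1+\sqrt{\lambda n}$ |
| 5 | An unknown channel within diamond distance $\lambda$ of $U$ | $\min\{1+\lambda n,\sqrt n\}$ |
| 6 | The gate $\operatorname{diag}\big(1,\frac{1+iu^\beta}{1-iu^\beta}\big)$, where $p=(u,1-u)$ and $0\le u\le\frac12$ | $n^{(\beta-1)/(2\beta-1)}$ |

*Proof.* See Appendix F.

*Remark 1.* For $S=2$, the hard instances in row 1 have nearly uniform transitions, so they satisfy the hitting-time assumption of Ganguly et al. (2025) with a constant bound. Their polylogarithmic rate therefore cannot hold if the agent receives only copies of the state. It needs the stronger oracle access that their estimator uses. Row 3 shows that collapse of the output is not itself the obstacle.

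*Remark 2.* We do not claim that the factor $HSm^3$ is tight, and algorithms designed for a particular oracle have better dependence on $S$. Some dependence on the channel dimension is to be expected, since amplitude estimation without inverses loses its speedup in high dimension (Tang and Wright, 2025).

## 6. Conclusions

The separation $\eta$ determines the cost of distinguishing two channels, and a whole family of channels can be learned at the same resolution. These two facts determine the regret rate of every finite-dimensional feedback mechanism in tabular average-reward RL. It remains open to find the sharp dependence on $S$, $H$ and $m$, and to treat MDPs whose state-action pairs share unknown parameters.

## Impact Statement

This work is theoretical. It may help assess whether a proposed quantum interface can reduce regret before that interface is built.

## Appendix A: Proofs of Lemmas 2 and 3

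**Proof of Lemma 2.** Write $\Psi_{B,B'}(X)=\operatorname{tr}_E(BXB'^*)$. For any operators $B,D$, put $V=B-iD$ and $W=B+iD$. Expanding both sides gives
$$\tfrac{1+i}2\Psi_{V,V}+\tfrac{1-i}2\Psi_{W,W}=\Psi_{B+D,\,B-D}+2\Psi_{D,D}. \tag{8}$$

(a) Given the isometries, take $B=(V+W)/2$ and $D=(W-V)/(2i)$. Then
$$(B\pm D)^*(B\pm D)=I\pm\operatorname{Im}(V^*W),\qquad2D^*D=I-\operatorname{Re}(V^*W).$$
By Lemma 1, the diamond norm of (8) is at most $1+2\|I-V^*W\|$.

(b) By Lemma 1 and rescaling, we can write
$$\tfrac{1+i}2\mathcal N+\tfrac{1-i}2\mathcal M=\Psi_{B+D,\,B-D},\qquad\|B\pm D\|^2\le1+\eta.$$
This map preserves the trace, so $(B-D)^*(B+D)=I$. The Hermitian and anti-Hermitian parts of this identity are
$$B^*B-D^*D=I,\qquad B^*D=D^*B.$$
The two norm bounds therefore read $2D^*D\pm2B^*D\preceq\eta I$. It follows that $\|2D^*D\|\le\eta$ and $\|2B^*D\|\le\eta$. With $V,W$ as in (8), we have
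$$V^*V=W^*W=I+2D^*D,\qquad V^*W=I+2iB^*D,$$
which gives the stated bounds.

Put $\mathcal E=2\Psi_{D,D}$. By (8),
$$\tfrac{1+i}2\Psi_{V,V}+\tfrac{1-i}2\Psi_{W,W}=\tfrac{1+i}2(\mathcal N+\mathcal E)+\tfrac{1-i}2(\mathcal M+\mathcal E).$$
All four maps preserve Hermiticity. Comparing Hermitian and anti-Hermitian parts on Hermitian inputs gives $\Psi_{V,V}=\mathcal N+\mathcal E$ and $\Psi_{W,W}=\mathcal M+\mathcal E$. If $\eta=0$, then $D=0$ and $\mathcal N=\mathcal M$. ∎

**Proof of Lemma 3.** Purify the experiment, so that it applies isometries between calls and ends with a projective measurement. Replace each call by the operator $V$ or $W$ from Lemma 2(b), with a fresh environment. Let $\alpha_t,\beta_t$ be the resulting vectors after $t$ calls. Then
$$\|\alpha_t\|^2,\|\beta_t\|^2\le(1+\eta)^t,\qquad|\langle\alpha_{t+1},\beta_{t+1}\rangle-\langle\alpha_t,\beta_t\rangle|\le\eta(1+\eta)^t.$$
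Put $\chi=(1+\eta)^n-1\le0.0101$. The final vectors $\alpha,\beta$ have squared norms at most $1+\chi$, and $\operatorname{Re}\langle\alpha,\beta\rangle\ge1-\chi$. Hence $\|\alpha-\beta\|\le2\sqrt\chi$.

Adding a completely positive map to a call can only increase the weight of each outcome. So, for an event $F$ with projector $\Pi$,
$$\mathbb P_0(F)+\mathbb P_1(F^c)\le\|\Pi\alpha\|^2-\|\Pi\beta\|^2+\|\beta\|^2\le4\sqrt{\chi(1+\chi)}+1+\chi\le1.42.$$
Thus $\mathbb P_0(F)-\mathbb P_1(F)\le0.42$. ∎

## Appendix B: Proof of Lemma 4

We begin with a scalar inequality. Let $w>0$, and let $z_0,z,z'$ lie in the closed unit disc. Suppose that $1-|z_0|$, $|z-z_0|$ and $|z'-z_0|$ are all at most $w$. For $k=\lceil1/(4w)\rceil$, we claim that
$$|z-z'|\le8w\,|z^k-z'^k|. \tag{9}$$
Rotate so that $z_0\ge0$. Every point $u$ of the segment $[z,z']$ has $|u|\le1$ and $|u-1|\le2w$. Therefore $|u^{k-1}-1|\le2w(k-1)\le1/2$. Integrating $ku^{k-1}$ along the segment gives $|z^k-z'^k|\ge k|z-z'|/2$, which proves (9).

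Now put $v_\xi=b_j+1-|\xi(x)|$. By (5),
$$|w_\xi-v_\xi|\le|\xi(x-\hat x_j)|\le v_\xi/4.$$
Hence $\frac34v_\xi\le w_\xi\le\frac54v_\xi$, and the first assertion follows. For $y$ as in the lemma, (9) with $z_0=\xi_l(\hat x_j)$ gives
$$|\xi_l(x-y)|\le\frac{w_l}{10m}.$$

By Lemma 1, the functionals $\operatorname{Re}\xi/w_\xi$ separate points of $L$. They form a compact set, so the maximal determinant exists and is nonzero. By Cramer's rule, each functional is a combination of the $m$ chosen ones with coefficients in $[-1,1]$. Thus $|\operatorname{Re}\xi(x-y)|\le w_\xi/10$ for every probe.

Multiplying $\xi$ by a phase does not change $w_\xi$. Consequently
$$|\xi(x-y)|\le\frac{w_\xi}{10}\le\frac{v_\xi}8\le\frac14\big(b_{j+1}+1-|\xi(x)|\big).\qquad∎$$

## Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (a) A test with error at most $1/4$ requires total variation distance at least $1/2$. Lemma 3 therefore gives the lower bound.

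For the upper bound, regard $\{\mathcal N,\mathcal M\}$ as a mechanism with constant $p$, so that $m=1$. Let $j$ be the largest integer such that $\mathcal N$ is a level-$j$ estimate of $\mathcal M$. Since $\eta>0$, inequality (6) shows that $j$ exists and that $2^j\le2/\eta$.

Apply Lemma 4 with $x=\mathcal M$ and $y=\hat x_j=\mathcal N$. By maximality, $y$ is not a level-$(j+1)$ estimate. Hence there are a probe $\xi$ and an integer $k\le2^j$ with
$$|\xi(\mathcal N)^k-\xi(\mathcal M)^k|>1/80.$$
A constant number of runs of this $k$-round probe distinguishes the channels. The rounds can be performed in parallel on the state $(|0\rangle\phi^{\otimes k}+|1\rangle\psi^{\otimes k})/\sqrt2$.

(b) Apply (9) with $z_0=z$ and $w=1-|z|+|z-z'|\le3$. Then $k\le4/w$ and $|z^k-z'^k|\ge|z-z'|/(8w)$. By Hoeffding's inequality, $\mathcal O(w^2/|z-z'|^2)$ runs distinguish the channels. Therefore $1/(100\eta)\le N^*=\mathcal O(w/|z-z'|^2)$. ∎

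**Proof of Theorem 2.** Suppose that $\hat x_j$ is a level-$j$ estimate. Conditionally on the earlier stages, Hoeffding's inequality gives $|\hat z_l-\xi_l(x)^{k_l}|\le\kappa$ for all $l$, except with probability at most $4m\,e^{-n_0\kappa^2/4}\le\delta$.

On this event, $x$ qualifies in Step 4, by the first assertion of Lemma 4. Every qualifying $y$ is a level-$(j+1)$ estimate, by the second assertion and $2\kappa=1/(80m)$. Induction and (6) finish the proof. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Each estimator acts only on its own registers and advances only at visits to its own pair. We may therefore generate its record of next states and measurement results in advance, by running it in isolation. The trajectory then reads one entry per visit. This coupling preserves the law of the interaction, so Theorem 2 applies to every pair.

Let $N_{s,a}$ be the total number of visits to $(s,a)$. A visit in stage $j$ implies $2^{j-1}\le N_{s,a}\le T$. Each estimator thus enters at most $J=2+\lfloor\log_2T\rfloor$ stages, and there are at most $SAJ$ epochs. Let $\Omega$ be the event that every confidence set used contains its true member. Then $\mathbb P(\Omega^c)\le SAJ/T$.

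Write $\tilde g_t,\tilde h_t$ for the solution of (3) used at time $t$. Let $\tilde p_t$ and $p_t$ be the chosen and true transition laws at $(s_t,a_t)$. By the choice of $a_t$,
$$
\begin{aligned}
g-r(s_t,a_t)={}&(g-\tilde g_t)+(\tilde p_t-p_t)\cdot\tilde h_t\\
&+\big[p_t\cdot\tilde h_t-\tilde h_t(s_{t+1})\big]+\big[\tilde h_t(s_{t+1})-\tilde h_t(s_t)\big].
\end{aligned} \tag{10}
$$
The third term has mean zero. The fourth telescopes within each epoch and contributes at most $HSAJ$. The first two terms sum to at most $1+H$ per step, so their expected contribution on $\Omega^c$ is at most $2HSAJ$.

On $\Omega$, the first term is at most $1/T$. For the second, suppose that $(s,a)$ is in stage $j$. Its true and chosen members both have separation at most $2^{1-j}$ from $\hat x_j$. Applying (4) twice with $n=2^{j-1}$ gives
$$\mathrm{TV}(\tilde p_t,p_t)\le2^{2-j}\Lambda(2^{j-1})\le2^{2-j}\Lambda(N_{s,a}).$$
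The stage has at most $K2^j$ visits, so it contributes at most $4HK\Lambda(N_{s,a})$.

The monotonicity properties of $\Lambda$ give
$$\sum_{s,a}\Lambda(N_{s,a})\le\sum_{s,a}\Big(1+\frac{SA\,N_{s,a}}T\Big)\Lambda\Big(\frac T{SA}\Big)=2SA\,\Lambda\Big(\frac T{SA}\Big).$$
The regret is therefore at most $1+3HSAJ+8HSAJK\,\Lambda(T/(SA))$. Substituting $J$ and $K$ proves the upper bound.

**Lower bound.** Fix an agent and members $x=(p,\mathcal N)$, $y=(q,\mathcal M)$ with $\varepsilon=\mathrm{TV}(p,q)>0$. Put $\eta=\eta(x,y)$. Let the reward be the indicator of $F=\{s:p_s>q_s\}$, and start outside $F$.

In the MDP $M_0$, every pair has member $y$. In $M_a$, action $a$ has member $x$ at every state, and all other actions have member $y$. Equation (3) holds in $M_a$ with $h=\mathbf 1_F$ and $g=p(F)\ge\varepsilon$.

In $M_a$, playing any other action lowers the next expected reward by $\varepsilon$. The zero reward at time $0$ covers this loss for the last action. If $N_a$ counts the plays of $a$ in the first $\tau\le T$ steps, then
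$$\text{regret in }M_a\ \ge\ \varepsilon\,\mathbb E_a[\tau-N_a]. \tag{11}$$

Choose
$$n=\Big\lfloor\frac1{200\eta}\Big\rfloor,\qquad\tau=\min\Big\{T,\Big\lfloor\frac{A(n+1)}2\Big\rfloor\Big\},\qquad n'=\min\{n+1,\tau\}.$$
Pick $a$ with $\mathbb E_0N_a\le\tau/A$, and put $Y=\min\{N_a/n',1\}$. Then $\mathbb E_0Y\le1/2$ and $N_a/\tau\le Y$.

We can determine $Y$ by simulating the interaction until time $\tau$, stopping early if $a$ is selected for the $n'$-th time. All other actions have the same known member under both hypotheses. The simulation thus needs at most $n$ transition samples and $n$ channel calls for $a$, which we pad to exactly $2n$ calls.

Since $2n\eta\le1/100$, Lemma 3 gives $\mathbb E_aY\le0.92$. By (11), the regret in $M_a$ is at least
$$0.08\,\varepsilon\tau\ \ge\ 0.08\,\varepsilon\min\Big\{T,\frac A{600\eta}\Big\}\ \ge\ \frac A{7500}\,\varepsilon\min\Big\{\frac TA,\frac1\eta\Big\}.$$
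Take the supremum over $x,y$. ∎

## Appendix E: Proof of Theorem 4

Constants in this appendix may depend on the mechanism.

**(a), when no generator lies in the Kraus span.** We use the code of Zhou et al. (2018). Since $\mathcal K_p$ has constant dimension, the orthogonal projection onto it is continuous in $p$. By compactness, the component of $G_{p,v}$ orthogonal to $\mathcal K_p$ has norm bounded below, uniformly over $p\in\mathcal P$ and unit $v$.

This component is Hermitian, and it is traceless because $I\in\mathcal K_p$. Rescale it to a difference of states $X=\rho_+-\rho_-$. Then $\operatorname{tr}(XG_{p,v})\ge c>0$ uniformly.

Let $\psi,\phi$ purify $\rho_+,\rho_-$. Since $X\perp\mathcal K_p$, the vectors $V_p\psi$ and $V_p\phi$ have the same reduced state on $E$. Hence $ZV_p\psi=V_p\phi$ for a unitary $Z$ on the output and reference. The probe $\xi=(\psi,\phi,Z)$ has
$$\xi(\mathcal N_q)=\langle V_q\phi,ZV_q\psi\rangle.$$
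At $q=p$, this equals $1$, and its derivative in direction $v$ is
$$\langle\partial_vV_p\phi,V_p\phi\rangle+\langle V_p\psi,\partial_vV_p\psi\rangle=-i\operatorname{tr}(XG_{p,v}).$$
Its second derivatives are uniformly bounded. Taking $v$ along $q-p$, inequality (7) gives $\eta(\mathcal N_p,\mathcal N_q)\gtrsim\|p-q\|$ whenever $\|p-q\|$ is below a fixed constant. For the remaining pairs, (2) bounds $\eta(p,q)$ below. Hence $\Lambda$ is bounded, and Theorem 3 applies.

**(a), when some generator lies in the Kraus span.** Suppose that $G_{p_0,v}=V_{p_0}^*(I\otimes Y)V_{p_0}$ with $v\ne0$. We may take $Y$ Hermitian. Choose $u$ with $p_0+u$ in the relative interior of $\mathcal P$. Scale $v$ and $Y$ so that $p_0+u+v\in\mathcal P$.

For $0<\varepsilon\le1$, both $p=p_0+\varepsilon u$ and $q=p+\varepsilon v$ lie in $\mathcal P$. The operator $W=(I\otimes e^{i\varepsilon Y})V_q$ is a Stinespring isometry of $\mathcal N_q$, and
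$$V_p^*W=I+i\varepsilon\big[V_p^*(I\otimes Y)V_p-G_{p,v}\big]+\mathcal O(\varepsilon^2).$$
The bracket vanishes at $p_0$ and is Lipschitz in $p$, so $V_p^*W=I+\mathcal O(\varepsilon^2)$. By Lemma 2(a) and (2), the two members have separation $\mathcal O(\varepsilon^2)$. Their transition laws are at distance of order $\varepsilon$. Taking $\varepsilon=n^{-1/2}$ gives $\Lambda(n)\asymp\sqrt n$.

**(b)** The separation is a maximum over a compact semialgebraic set of probes. By the Tarski–Seidenberg theorem, $\Lambda$ is a semialgebraic function. A positive semialgebraic function of one variable is asymptotic to $cn^\alpha$ with $\alpha$ rational, by its Puiseux expansion (Bochnak et al., 1998). Since $\Lambda$ is nondecreasing and at most $2\sqrt n$, we have $0\le\alpha\le1/2$.

Row 1 of Corollary 1 has $\alpha=1/2$. For rational $\alpha<1/2$, row 6 with $\beta=(1-\alpha)/(1-2\alpha)$ is semialgebraic and has exponent $\alpha$. ∎

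## Appendix F: Proof of Corollary 1

Write $\varepsilon=\mathrm{TV}(p,q)$. Every row satisfies $1\lesssim\Lambda(n)\le2\sqrt n$, where the lower bound uses $\eta<1$.

**Upper bounds for rows 2–5.** Let $U,U'$ prepare $\psi_p,\psi_q$. Let $Z$ be diagonal, with entry $1$ where $p_s>q_s$ and $-1$ elsewhere. Put $R=U^*ZU$ and $R'=U'^*ZU'$. Then
$$\|I-RR'\|=\|R-R'\|\ge\langle0|(R-R')|0\rangle=2\varepsilon.$$
So the unitary $RR'$ has a unit eigenvector $\psi$ whose eigenvalue $\omega$ satisfies $|1-\omega|\ge2\varepsilon$. The probe $(\psi,R\psi,Z)$, with an idle reference, has value $1$ on the channel of $U$ and value $\omega$ on that of $U'$.

- *Rows 2 and 3.* Measuring the output does not change these values, since $Z$ is diagonal. By (7), $\eta\gtrsim\varepsilon$, so $\Lambda$ is bounded.
- *Row 4.* The noisy values satisfy $1-|z|\le2\lambda$ and $|z-z'|\ge\varepsilon$. Thus $\eta\gtrsim\varepsilon^2/(\lambda+\varepsilon)$. The term in (4) is $\mathcal O(1+\min\{\varepsilon n,\lambda/\varepsilon\})=\mathcal O(1+\sqrt{\lambda n})$.
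- *Row 5.* Each value moves by at most $\lambda$. If $\varepsilon\ge2\lambda$, then (7) again gives $\eta\gtrsim\varepsilon$. Otherwise the term in (4) is at most $2\lambda n$.

**Lower bounds for rows 1, 4 and 5.** Take $p$ uniform and $q$ at a small distance $\varepsilon$. Then $\eta(p,q)=\mathcal O(\varepsilon^2)$. By rotating in the plane of $\psi_p$ and $\psi_q$, choose $U,U'$ with Frobenius distance $\|U-U'\|_F=\mathcal O(\varepsilon)$. Below, $c>0$ is a small constant.

In row 1, Lemma 2(a) bounds the separation of the samples by $2(1-\langle\psi_p|\psi_q\rangle)=\mathcal O(\varepsilon^2)$. Take $\varepsilon=cn^{-1/2}$.

In row 5, take $\varepsilon=c\min\{\lambda,n^{-1/2}\}$. The channel of $U$ may then be paired with both $p$ and $q$. These two members have separation $\mathcal O(\varepsilon^2)$, so $\Lambda(n)\gtrsim\varepsilon n$.

In row 4, assume $\lambda>0$. We use the classical simulation argument of Demkowicz-Dobrzański et al. (2012). Write $U=B+D$ and $U'=B-D$, and put $t=\sqrt{\lambda/S}/\|D\|_F$. For the two noisy channels $\mathcal N,\mathcal M$, the trace-preserving maps
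$$\mathcal L_\pm=\tfrac12(\mathcal N+\mathcal M)\pm\tfrac t2(\mathcal N-\mathcal M)$$
satisfy
$$\mathcal L_\pm(X)=(1-\lambda)\big[(B\pm tD)X(B\pm tD)^*+(1-t^2)DXD^*\big]+\lambda\operatorname{tr}(X)\frac IS.$$
The last term has Choi matrix $(\lambda/S)I$, which dominates that of $t^2DXD^*$. Hence $\mathcal L_\pm$ are channels. The map in (1) equals $\frac{1+i/t}2\mathcal L_++\frac{1-i/t}2\mathcal L_-$, so
$$\eta(\mathcal N,\mathcal M)\le\sqrt{1+t^{-2}}-1=\mathcal O(\varepsilon^2/\lambda).$$
Take $\varepsilon=c\sqrt{\lambda/n}$.

**Row 6.** Let the parameters be $u>v$, so that $\varepsilon=u-v$. Lemma 2(a), together with (7) for the probe $(|1\rangle,|0\rangle,\text{Pauli }X)$, shows that the gates have separation of order $u^\beta-v^\beta\asymp\varepsilon u^{\beta-1}$. By (2), the transition laws have separation of order $\varepsilon^2/u$. Hence
$$\Lambda(n)\asymp\sup_{0<\varepsilon\le u\le1/2}\min\{\varepsilon n,\ u/\varepsilon,\ u^{1-\beta}\}.$$
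The minimum is at most $\min\{\sqrt{un},u^{1-\beta}\}\le n^{(\beta-1)/(2\beta-1)}$. This order is attained at $u=\frac12n^{-1/(2\beta-1)}$ and $\varepsilon=\frac12\sqrt{u/n}$. ∎
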